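# THE DEPENDENCE OF THE RATE OF CONVERGENCE OF PROJECTED S.O.R. ON THE RELAXATION PARAMETER

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Throughout, $A=(a_{ij})$ is a real symmetric positive definite matrix of order $n$, and $b\in\mathbb R^n$. Our subject is the following problem, together with the projected form of S.O.R. (successive overrelaxation) which solves it.

**Problem 1**

Determine $x,y\in\mathbb R^n$ with $y=Ax-b$, $x\ge0$, $y\ge0$, and $x^Ty=0$.

**Algorithm 1**

Given $x^{(0)}\ge0$ and $0<\omega<2$, compute for $k=0,1,\dots$ and $i=1,\dots,n$,

$$x_i^{(k+1)}=\max\Big\{0,\;x_i^{(k)}+\frac{\omega}{a_{ii}}\Big(b_i-\sum_{j<i}a_{ij}x_j^{(k+1)}-\sum_{j\ge i}a_{ij}x_j^{(k)}\Big)\Big\}.$$

Cryer [1, Theorem 3.1] proved that $x^{(k)}\to x$. He then introduced the asymptotic rate

$$R(\omega)=-\log\Big\{\sup_{x^{(0)}}\limsup_{k\to\infty}\|x^{(k)}-x\|^{1/k}\Big\}$$

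and raised two questions: how does $R$ vary with $\omega$, and does some $\omega$ maximize it?

Call an index $i$ *degenerate* if $x_i=y_i=0$, and call a problem *nondegenerate* if it has no such index. For nondegenerate problems Cryer showed [1, Theorem 4.2] that $R=\infty$ if $x=0$, and that otherwise

$$R(\omega)=-\log\rho[\mathcal L_\omega(A(X))].\tag{1.1}$$

Here $A(X)$ is the principal submatrix on the support $X$ of $x$, $\mathcal L_\omega$ is its S.O.R. matrix, and $\rho$ is the spectral radius.

We answer the second question in the negative. We answer the first up to a scale factor and uniform approximation, in the following sense. Fix a compact interval $J\subset(0,2)$ of positive length. A positive continuous function $g$ on $J$ is a *rate curve* for a class of problems if, for every $\eta>0$, there are a problem in the class and a constant $c>0$ such that

$$(1-\eta)g\le cR\le(1+\eta)g\quad\text{on }J.\tag{1.2}$$

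The results are these.

(i) There is a tridiagonal Stieltjes problem of order four with no optimum $\omega$ (Section 2).

(ii) The rate curves for nondegenerate problems, and hence for ordinary S.O.R. on positive definite matrices, are exactly those $g$ which extend to positive superharmonic functions on the disc $|\omega-1|<1$ (Section 4).

(iii) This gives the best possible bound on the gain over Gauss–Seidel which can be maintained throughout an interval of overrelaxation parameters. For example, every nondegenerate problem has $\min_{[1.5,1.9]}R\le(4.649\ldots)R(1)$.

(iv) For problems with exactly one degenerate index, *every* positive continuous function is a rate curve (Section 5). Thus no formula like (1.1), even up to absolute constants, survives the failure of nondegeneracy at a single index.

The examples for (ii)–(iv) come from one construction, given in Section 3. Their matrices are not required to be sparse or Stieltjes, their rates are small, and we give no bound on their order.

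For consistently ordered matrices, Young's formula gives the right side of (1.1) as an explicit function with a single peak. For Stieltjes matrices there are Kahan's bounds. Both are in Varga [11, Chapter 4]. The single peak is exploited in the tuning method of Khodak et al. [3]. Hadjidimos and Stylianopoulos [2] apply potential theory to complex S.O.R., again for consistently ordered matrices. For Algorithm 1, Luo and Tseng [4] proved linear convergence without nondegeneracy, and Miyatake and Sogabe [6] choose $\omega$ adaptively. Park [7] has identified the one-sweep energy contraction factor in the worst case over $b$. We know of no earlier description of the possible rate curves, with or without constraints.

## 2. NONEXISTENCE OF AN OPTIMUM RELAXATION PARAMETER

**Theorem 2.1**

Let

$$A=\begin{pmatrix}5&-4\\-4&5\end{pmatrix}\oplus\begin{pmatrix}5&-1\\-1&5\end{pmatrix},\qquad b=(0,0,5,-1)^T.$$

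Then $\sup_{0<\omega<2}R(\omega)=\log(8/\sqrt3)$, and the supremum is not attained.

**Proof:** The solution is $x=(0,0,1,0)^T$, $y=0$. Put $\beta=\omega-1$. The sequence $x_1^{(0)},x_2^{(0)},x_1^{(1)},x_2^{(1)},\dots$ satisfies

$$s_{j+1}=\max\{0,\tfrac45\omega s_j-\beta s_{j-1}\}.$$

If $\omega\le5/4$, then $t^2-\frac45\omega t+\beta$ is nonpositive at $t=1/2$ and so has a root $t\ge1/2$. Taking $s_j=t^j$ gives $R(\omega)\le\log4$.

Let $5/4<\omega<2$. The roots are now nonreal, so no solution of the linear recurrence stays positive. Hence $s_j=0$ for some $j\ge1$, and all later terms vanish.

Put $\gamma=\omega/5$, so that $\gamma^2<\beta$. Since $x_3^{(k)}\to1$, the errors $u,v$ in the last two components are eventually updated by

$$u\leftarrow-\beta u+\gamma v,\qquad v\leftarrow\max\{0,\gamma u-\beta v\}.$$

Without the projection this sweep has nonreal eigenvalues, so $v$ vanishes at some step. If $u\ge0$, the state $(u,0)$ goes to $(-\beta u,0)$. If $s>0$, two sweeps give

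$$(-s,0)\to(\beta s,\gamma\beta s)\to(-\beta(\beta-\gamma^2)s,0).$$

This cycle does occur, for instance when $x^{(0)}=(0,0,\frac12,0)^T$. Therefore

$$R(\omega)=-\tfrac12\log[(\omega-1)(\omega-1-\omega^2/25)],\qquad 5/4<\omega<2.$$

This function is strictly decreasing, and its limit at $5/4$ is $\log(8/\sqrt3)>\log4$. ∎

## 3. SIMULATION OF DIFFERENTIAL EQUATIONS BY S.O.R.

We use problems with $b=Ax$, where $x$ is $(1,\dots,1)^T$ or $(1,\dots,1,0)^T$. They have respectively no degenerate index and exactly one.

Near $x$, a sweep acts on the error $e$ by a positively homogeneous map $\Phi:\mathcal C\to\mathcal C$. In the first case $\mathcal C=\mathbb R^n$ and $\Phi=\mathcal L_\omega(A)$. In the second $\mathcal C=\{e_n\ge0\}$, and only the last component is projected. By [1, (3.16)], a step which changes $e_i$ by $t$ lowers $e^TAe$ by at least

$$(2/\omega-1)a_{ii}t^2.\tag{3.1}$$

Every error sequence is eventually an orbit of $\Phi$, and every orbit of $\Phi$, scaled down, is an error sequence. Hence $R$ can be computed from $\Phi$.

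We write

$$\tau=1/\omega-1/2,\qquad\Delta=\{\omega\in\mathbb C:|\omega-1|<1\}.$$

The map $\omega\mapsto\tau$ takes $\Delta$ onto the right half-plane. The number $1/\tau$ is the step size in the gradient-flow interpretation of S.O.R. in [6]. We need, in addition, an arbitrary skew-symmetric term. It comes from the matrix of ones, which also underlies the slow examples of Sun and Ye [10].

**Lemma 3.1**

Let $P$ be symmetric positive definite and $K$ skew-symmetric, both real of even order $N$. There are a positive semidefinite matrix $A_0=D-E-E^T$, with $D$ positive diagonal and $E$ strictly lower triangular, and a matrix $Q$ whose columns are a basis of $\ker A_0$, such that for all $\omega$

$$Q^T(D/\omega-E)Q=\tau P+K.\tag{3.2}$$

**Proof:** We have $D/\omega-E=\tau D+\frac12A_0+\frac12(E^T-E)$. So we need $Q^TDQ=P$ and $\frac12Q^T(E^T-E)Q=K$. By a change of basis and direct sums, we may assume that $N=2$ and $P=I$.

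Let $u,v\in\mathbb R^{4l}$ be orthonormal and orthogonal to the vector $\mathbf 1$ of ones. Set

$$A_0=\mathbf 1\mathbf 1^T+I-uu^T-vv^T.$$

Its kernel is spanned by $u,v$, and $I\le D\le2I$. Obtain $Q$ by applying the Gram–Schmidt process to $u,v$ in the $D$-inner product. The $(1,2)$ entry of $\frac12Q^T(E^T-E)Q$ is then

$$u^T(E^T-E)v\big/\big(2\sqrt\Gamma\big),\tag{3.3}$$

where $\Gamma\in[1,4]$ is the Gram determinant of $u,v$ in that inner product.

Let $u,v$ be constant on four consecutive blocks of length $l$, with values proportional to $(1,1,-1,-1)$ and $(1,-1,-1,1)$. The term $\mathbf1\mathbf1^T$ contributes $\sum_{i>j}(u_iv_j-u_jv_i)=l$ to the numerator. The other terms contribute at most $\sqrt2$ in modulus, this being the Frobenius norm of $uu^T+vv^T$. So (3.3) is at least $(l-\sqrt2)/4$ for $l\ge2$.

Replacing $v$ by $-v$ reverses the sign of (3.3), and the admissible pairs $u,v$ form a connected set. Hence (3.3) takes any prescribed value if $l$ is large. ∎

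Let $q(\xi,s)$ be a positive definite quadratic form on $\mathbb R^N\times\mathbb R$, and let $H(\xi)=\min_{s\ge0}q(\xi,s)$. The minimizer $s^*(\xi)$ is the positive part of a linear function, so $\nabla H(\xi)=\nabla_\xi q(\xi,s^*(\xi))$ is Lipschitz. We consider the equation

$$(\tau P+K)\xi'=-\nabla H(\xi),\tag{3.4}$$

along whose solutions $H$ is nonincreasing.

Take $A_0,Q$ from Lemma 3.1, and let $SQ=I$. Given $T>0$ and a positive integer $k$, put $\epsilon=T/k$. Define a positive definite matrix $A$, acting on vectors $e=(u,s)$, by

$$\frac{e^TAe}{2\epsilon}=\mathcal E(e)=\frac{u^TA_0u}{2\epsilon}+q(Su,s).$$

The last component $s$ is the degenerate one. For a nondegenerate problem we omit $s$, take $q=H$ quadratic, and ignore all terms involving $s$ below.

**Lemma 3.2**

Let $e=(u,s)\in\mathcal C$ with $\mathcal E(e)\le1$, and write $\Phi^je=e_j=(u_j,s_j)$. Let $\xi(t)$ solve (3.4) with $\xi(0)=Su$. Then as $k\to\infty$, uniformly in $e$ and $\omega\in J$,

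$$Su_k=\xi(T)+o(1),\qquad\mathcal E(e_k)=H(\xi(T))+o(1).$$

**Proof:** Put $\xi_j=Su_j$, $d_j=u_{j+1}-u_j$, and $\sigma_j=|s_j-s^*(\xi_j)|$. Since $\mathcal E(e_j)\le1$, both $\xi_j$ and $s_j$ are bounded, and $u_j=Q\xi_j+O(\sqrt\epsilon)$. By (3.1),

$$\sum_j\big(|d_j|^2/\epsilon+|s_{j+1}-s_j|^2\big)=O(1).\tag{3.5}$$

The update of $s_j$ is a contraction with factor $|1-\omega|$ and fixed point $s^*(\xi_{j+1})$. Hence $\sigma_j=O(|s_{j+1}-s_j|+|d_j|)$, and $\sum_{j<k}(\sigma_j+|d_j|)=O(\sqrt k)$.

The sweep over the other components reads

$$(D/\omega-E+O(\epsilon))d_j=-A_0u_j-\epsilon S^T\nabla_\xi q(\xi_j,s_j).\tag{3.6}$$

Multiply by $Q^T$, sum, and use (3.2). For $l\le k$ this gives

$$(\tau P+K)(\xi_l-\xi_0)=-\epsilon\sum_{j<l}\nabla H(\xi_j)+O(\sqrt\epsilon).$$

By Gronwall's inequality, $\xi_l=\xi(\epsilon l)+O(\sqrt\epsilon)$.

From (3.6), $A_0u_j=O(|d_j|+\epsilon)$, so that

$$0\le\mathcal E(e_j)-H(\xi_j)=O(|d_j|^2/\epsilon+\epsilon+\sigma_j).$$

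By (3.5) these differences have sum $O(\sqrt k)$ over $j<k$. So the difference is $o(1)$ for some $j$ among the last $\lceil k^{3/4}\rceil$ indices. For that $j$ we have $\xi_j=\xi_k+o(1)$, and

$$H(\xi_k)\le\mathcal E(e_k)\le\mathcal E(e_j)=H(\xi_k)+o(1).\qquad∎$$

We next pass to equations in which $\omega$ enters more freely. A *model* consists of a positive diagonal $d\times d$ matrix $\Omega$, a vector $\ell\in\mathbb R^d$, and a matrix function $F(\omega)$. We require $F$ to be holomorphic in $\Delta$, to commute with $\Omega$, and to satisfy $F+F^*\ge0$. The flow $\psi_t$ of the model is that of the following equation in $\mathbb C^d$:

$$z'=-F(\omega)z+i\Omega\lim_{L\to\infty}\frac1L\int_0^L\big|\operatorname{Re}\ell^Te^{i\Omega t}z\big|\,e^{-i\Omega t}\ell\,dt.\tag{3.7}$$

The integrand is quasi-periodic in $t$ and uniformly Lipschitz in $z$. So the limit exists uniformly on bounded sets, and the right side is Lipschitz and positively homogeneous.

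We use the averaging theorem [9, Section 4.3] in the following form. Let $f(t,Z)$ be continuous and Lipschitz in $Z$ uniformly in $t$, with $f(t,0)=0$. Suppose that its time averages converge to $\bar f(Z)$ uniformly on bounded sets. Then solutions of $Z'=\epsilon f$ and $Z'=\epsilon\bar f$ with the same bounded initial value differ by $o(1)$ on $[0,T/\epsilon]$. The estimate depends on $f$ only through the Lipschitz constant and the speed of convergence of the averages.

**Lemma 3.3**

Let a model and $T,\eta>0$ be given. There are a problem, an integer $k$, a real-linear map $\Pi:\mathbb R^n\to\mathbb C^d$, and a multiple $\|\cdot\|$ of the $A$-norm such that, for all $\omega\in J$ and $e\in\mathcal C$,

$$|\Pi e|\le(1+\eta)\|e\|,\qquad|\Pi\Phi^ke-\psi_T\Pi e|+\big|\,\|\Phi^ke\|-|\psi_T\Pi e|\,\big|\le\eta\|e\|.\tag{3.8}$$

Each $z\in\mathbb C^d$ equals $\Pi e$ for some $e\in\mathcal C$ with $\|e\|\le(1+\eta)|z|$. The problem has $x>0$ if $\ell=0$, and exactly one degenerate index otherwise.

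**Proof:** Apply the Herglotz representation to $\Omega^{-1}F$ on each eigenspace of $\Omega$. Approximate the representing measure by finitely many atoms, none at the boundary point $\tau=\infty$. The kernel for each atom has the form $i\alpha+\beta/(\tau+i\kappa)$, with $\alpha,\kappa$ real and $\beta>0$. This changes $F$ on $J$, and hence $\psi_T$ on bounded sets, arbitrarily little. So we may assume that

$$\Omega^{-1}F=K_1+C^*W,\qquad W=(\tau+K_2)^{-1}C.$$

Here $K_1,K_2$ are skew-Hermitian, and $K_1,K_2,C$ are block diagonal, with one block for each eigenvalue of $\Omega$.

Introduce an auxiliary complex vector $\zeta$ in the space on which $K_2$ acts. Put $\xi=(z,\zeta)$ and $w=\operatorname{Re}\ell^Tz$. For small $\delta>0$ let

$$q=\tfrac12|\xi|^2-\tfrac12\delta^2w^2+\delta^2(s+w)^2,\qquad\text{so that}\qquad H=\tfrac12|\xi|^2+\tfrac12\delta^2w|w|.$$

If $\ell=0$, omit $s$. Let $^\circ$ denote $\nu^{-1}d/dt$ on the block belonging to the eigenvalue $\nu$ of $\Omega$. Consider

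$$\begin{aligned}(i+\delta^2K_1+\delta^3\tau)z^\circ-\delta C^*\zeta^\circ&=-z-\delta^2|w|\ell,\\ \delta Cz^\circ+(\tau+i+K_2)\zeta^\circ&=-\zeta.\end{aligned}\tag{3.9}$$

On the left, the coefficient of $\tau$ is Hermitian positive definite and the rest is skew-Hermitian. In real coordinates, therefore, (3.9) has the form (3.4).

For bounded initial data, $\xi$ and $\xi'$ are bounded uniformly in $t$, $\delta$, and $\omega\in J$. The first equation gives $z^\circ=iz+O(\delta)$. For $v=\zeta+\delta Wz$, the second gives

$$(\tau+i+K_2)v^\circ=-v+\delta W(z+iz^\circ)=-v+O(\delta^2).$$

Hence $v$ and $v^\circ$ are $O(e^{-\gamma t}+\delta^2)$ for some $\gamma>0$, and

$$\zeta^\circ=-i\delta Wz+O(e^{-\gamma t}+\delta^2).$$

Substituting in the first equation, we obtain

$$z'=i\Omega z+\delta^2\big(-Fz+i|w|\Omega\ell\big)+O(\delta e^{-\gamma t}+\delta^3).$$

The last term has integral $O(\delta)$ over $[0,T/\delta^2]$. Gronwall's inequality and the averaging theorem now give $e^{-i\Omega t}z(t)=\psi_{\delta^2t}z(0)+o(1)$ on that interval.

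By Dirichlet's approximation theorem we can let $\delta\to0$ along a sequence on which $e^{i\Omega T/\delta^2}\to I$. Along it,

$$\xi(T/\delta^2)=(\psi_Tz(0),0)+o(1).$$

Also $2H(\xi)=(1+O(\delta^2))|\xi|^2$.

Fix a small $\delta$ in this sequence. Apply Lemma 3.2 with time $T/\delta^2$ and $k$ large. Let $\|e\|^2=2\mathcal E(e)$, and let $\Pi e$ be the $z$-part of $Su$. Then (3.8) follows by homogeneity. Finally, given $z$, take $\xi=(z,0)$ and $e=(Q\xi,s^*(\xi))$. ∎

Lemma 3.3 concerns a finite time. The next lemma turns it into a statement about $R$.

**Lemma 3.4**

Let $r_-,r_+$ be positive continuous functions on $J$. Suppose that a model has the following properties for each $\omega\in J$.

(a) $e^{r_-t}\psi_tz\to0$ as $t\to\infty$, for every $z$.

(b) There are a closed cone $U\ne\{0\}$, not necessarily convex, and a positive integer $t$ such that every nonzero $z\in U$ satisfies $\psi_tz\in\operatorname{int}U$ and $|\psi_tz|>e^{-r_+t}|z|$.

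Then there are a problem and $c>0$ with $r_-\le cR\le r_+$ on $J$. The problem has $x>0$ if $\ell=0$, and exactly one degenerate index otherwise.

**Proof:** Fix $\omega$. By (a) and the compactness of the unit sphere, there is a $t_0$ such that each $z\ne0$ satisfies $|\psi_tz|<\frac12e^{-r_-t}|z|$ for some positive integer $t\le t_0$. Iterating gives $e^{r_-t}|\psi_tz|=O(2^{-t/t_0})|z|$. So there is one integer $t$ with $|\psi_tz|<e^{-r_-t}|z|$ for all $z\ne0$.

This inequality and property (b) persist for nearby $\omega$, with the same $U$. They also persist when $t$ is replaced by a multiple. Cover $J$ by finitely many small closed intervals and take a common multiple $T$ of the times. By compactness there is a $\theta>0$ such that, for every $\omega\in J$ and its cone $U$,

$$|\psi_Tz|\le(1-\theta)e^{-r_-T}|z|\quad\text{for all }z,\qquad|\psi_Tz|\ge(1+2\theta)e^{-r_+T}|z|\quad\text{for }z\in U,$$

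and, for $z\in U$, the ball of radius $\theta|z|$ about $\psi_Tz$ lies in $U$.

Apply Lemma 3.3 with $\eta$ small compared with $\theta e^{-T\max r_+}$. By (3.8), $\|\Phi^ke\|\le e^{-r_-T}\|e\|$ on $\mathcal C$. The set

$$V=\{e\in\mathcal C:\ e\ne0,\ \Pi e\in U,\ \|e\|\le(1+\theta)|\Pi e|\}$$

is nonempty. For $e\in V$, (3.8) gives $\Pi\Phi^ke\in U$ and

$$e^{-r_+T}\|e\|\le\|\Phi^ke\|\le|\Pi\Phi^ke|+\eta\|e\|\le(1+\theta)|\Pi\Phi^ke|.$$

Thus $\Phi^k$ maps $V$ into itself, and both bounds can be iterated. It follows that $r_-T\le kR\le r_+T$. ∎

For later use we note that the proof also gives

$$e^{-r_+T}\le\max_{e\in\mathcal C,\ \|e\|\le1}\|\Phi^ke\|\le e^{-r_-T}\quad\text{on }J.\tag{3.10}$$

## 4. DETERMINATION OF THE RATE CURVES FOR NONDEGENERATE PROBLEMS

The potential theory used here can be found in Ransford [8]. In particular we use Vesentini's theorem [8, Section 6.4]: the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. The Green function of $\Delta$ is

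$$G(\omega,\sigma)=\log\left|\frac{\omega+\bar\sigma-\omega\bar\sigma}{\omega-\sigma}\right|.$$

**Theorem 4.1**

For a positive continuous function $g$ on $J$ the following are equivalent.

(a) $g$ is a rate curve for nondegenerate problems.

(b) $g(\omega)=\int_JG(\omega,\sigma)\,d\mu(\sigma)$ on $J$, for some positive measure $\mu$.

(c) $g$ extends to a positive superharmonic function on $\Delta$.

The problems in (a) can be chosen with $x>0$, so that $R=-\log\rho[\mathcal L_\omega(A)]$.

**Proof:** Assume (a), and take a problem satisfying (1.2). The matrix $\mathcal L_\omega(A(X))$ is a product of factors $I-\omega P_i$, where the $P_i$ are $A(X)$-orthogonal projections. For $\omega\in\Delta$ each factor has norm at most one. By (1.1) and Vesentini's theorem, $cR$ extends to a nonnegative superharmonic function $u$ on $\Delta$.

Let $\hat g$ be continuous on $\bar\Delta$, harmonic in $\Delta\setminus J$, equal to $g$ on $J$, and zero on $\partial\Delta$. The minimum principle gives $u\ge(1-\eta)\hat g$. Taking means over a circle in $\Delta$ with centre $\omega\in J$, we find

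$$(1+\eta)g(\omega)\ge u(\omega)\ge\operatorname{mean}u\ge(1-\eta)\operatorname{mean}\hat g.$$

Since $\eta$ is arbitrary, $\hat g$ is superharmonic in $\Delta$. It vanishes on $\partial\Delta$ and is harmonic off $J$, so the Riesz decomposition gives (b). Clearly (b) implies (c).

Assume (c), and let $u$ be the extension. We first show that $g$ is a uniform limit on $J$ of nonnegative combinations of the functions $G(\cdot,\sigma)$ with $\sigma\in\Delta\setminus J$. Let $\nu$ be a signed measure on $J$ against which all these functions have nonnegative integrals. By the Hahn–Banach theorem, it suffices to prove that $\int u\,d\nu\ge0$.

Among functions $0\le v\le u$, the property $\int v\,d\nu\ge0$ is preserved by increasing limits, because $u$ is bounded on $J$. It holds for Green potentials of absolutely continuous measures, by Fubini's theorem, since $J$ has zero area. It extends to potentials of compactly supported measures, by averaging the measure over discs of decreasing radius. It then extends to all potentials below $u$, by exhaustion. Finally, $u$ is the increasing limit of the potentials $\min\{u,jG(\cdot,1)\}$. This proves the assertion.

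Taking rational coefficients, we can therefore approximate $g$ uniformly by $-N^{-1}\log|B|$. Here $N$ is a positive integer, and $B$ is a nonconstant finite Blaschke product for $\Delta$ with no zero on $J$.

Let $Z(\omega)$ be the $m\times m$ matrix with ones on the superdiagonal, $B(\omega)$ in the lower left corner, and zeros elsewhere. Then $\|Z\|_2\le1$, and the eigenvalues $\lambda$ of $Z$ are the $m$-th roots of $B(\omega)$. So

$$F=\frac{2m}N(I-Z)(I+Z)^{-1},\qquad\Omega=I,\qquad\ell=0$$

is a model, with $\psi_t=e^{-tF}$. The least real part of an eigenvalue of $F$ is

$$r(\omega)=\frac{2m}N\min_{\lambda^m=B(\omega)}\frac{1-|\lambda|^2}{|1+\lambda|^2}.$$

The minimizing root has $|\arg\lambda|\le\pi/m$. Hence $r\to-N^{-1}\log|B|$ uniformly on $J$ as $m\to\infty$.

Apply Lemma 3.4 with $r_\pm=(1\pm\eta)r$. Its first condition is clear. For the second, write $z=z_1+z_2$, where $z_1$ lies in the spectral subspace of $F$ for the eigenvalues with real part $r$, and $z_2$ in the complementary spectral subspace. Take $U=\{|z_2|\le|z_1|\}$ and $t$ large. This proves (a), with $x>0$. ∎

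A sum of truncated Green functions satisfies (c). So the rate of ordinary S.O.R. can have any number of peaks, close to prescribed points on either side of $\omega=1$. High peaks must, however, be narrow.

**Corollary 4.2**

Let $1<\alpha<\beta<2$, and put

$$\gamma=\frac{\alpha(2-\beta)}{\beta(2-\alpha)},\qquad h(t)=\int_0^t\frac{ds}{\sqrt{(1-s^2)(1-\gamma^2s^2)}}.$$

Every nondegenerate problem satisfies

$$\min_{\alpha\le\omega\le\beta}R(\omega)\le\frac{h(1)}{h(2/\alpha-1)}\,R(1),\tag{4.1}$$

and the constant cannot be reduced.

**Proof:** The variable $t=\tau(\alpha)/\tau(\omega)$ takes $\Delta$ to the right half-plane, $[\alpha,\beta]$ to $[1,1/\gamma]$, and $\omega=1$ to $2/\alpha-1$. By the Schwarz–Christoffel formula, $h$ maps the first quadrant onto a rectangle. The positive imaginary axis goes to the side $\operatorname{Re}h=0$, and $[1,1/\gamma]$ to the side $\operatorname{Re}h=h(1)$.

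Extend $v=\operatorname{Re}h/h(1)$ evenly to the fourth quadrant. Then $v$ is harmonic off the slit $[1,1/\gamma]$, equals one on it, and vanishes on the imaginary axis and at infinity. If $x\neq0$, the minimum principle shows that the superharmonic extension of $R$ is at least $v\min_{[\alpha,\beta]}R$. Evaluating at $\omega=1$ gives (4.1). The case $x=0$ is trivial.

Since $v\le1$, the function $v$ is itself superharmonic. Theorem 4.1, with $g=v$ and $J=[1,\beta]$, shows that the constant is best possible. ∎

## 5. DETERMINATION OF THE RATE CURVES WITH ONE DEGENERATE INDEX

The idea of this section is to let one oscillation control the damping of another. A very small variation of $F$ with $\omega$ then produces a large relative variation of the rate.

Let $\langle\cdot\rangle$ denote the mean over $(\theta_1,\theta_2)\in[0,2\pi]^2$. For $\lambda\ge0$ define $\kappa$ and $\chi$ by

$$\lambda\kappa(\lambda)=\big\langle|\cos\theta_1+\lambda\cos\theta_2|\cos(\theta_1-\theta_2)\big\rangle,\qquad\chi(\lambda)=\big\langle|\cos\theta_1+\lambda\cos\theta_2|\cos4\theta_1\big\rangle,$$

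with $\kappa(0)$ defined by continuity.

**Lemma 5.1**

The function $\kappa$ is continuous, positive, and strictly decreasing, and tends to zero at infinity. On $(0,1)$ both functions are real analytic, and $\kappa'<0$. Moreover $\chi(0)<0<\chi(1)$.

**Proof:** Let $\phi_j(t)$ be the mean of $|\cos\theta+t|\cos j\theta$. For $|t|\le1$,

$$\phi_j'(t)=\frac{2}{\pi j}\sin\big(j\arccos(-t)\big),$$

and $\phi_j'=0$ for $|t|>1$. Also $\phi_1(0)=\phi_4(1)=0$. Since $\lambda\kappa(\lambda)=\langle\phi_1(\lambda\cos\theta_2)\cos\theta_2\rangle$, we obtain

$$\kappa(\lambda)=\frac2\pi\int_0^1\Big\langle\cos^2\theta_2\,\big(1-s^2\lambda^2\cos^2\theta_2\big)_+^{1/2}\Big\rangle ds.$$

This gives the assertions about $\kappa$. Similarly $\chi(\lambda)=\langle\phi_4(\lambda\cos\theta_2)\rangle$, where

$$\phi_4(t)=\frac2{15\pi}(1-t^2)^{3/2}(6t^2-1),\qquad|t|\le1.$$

Hence $\chi$ is analytic on $(0,1)$, $\chi(0)=-2/(15\pi)$, and $\chi(1)=8/(225\pi^2)$. ∎

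**Theorem 5.2**

Every positive continuous function $g$ on $J$ is a rate curve for problems with exactly one degenerate index.

**Proof:** Fix a small $\eta>0$.

*Choice of the damping.* By Lemma 5.1, $\chi$ has a zero $\lambda_0\in(0,1)$ of some finite order $m$. Put $f_0=\kappa(\lambda_0)^2$. For real $f$ near $f_0$, let $\lambda(f)$ solve $\kappa(\lambda)^2=f$. Then, for some $c_0>0$,

$$\chi(\lambda(f))^2=c_0(f-f_0)^{2m}\big(1+O(f-f_0)\big).$$

Choose a real polynomial $p_0$ which is uniformly close to $g^{1/(2m)}$ on $J$. For small $\delta>0$ set

$$f(\omega)=f_0+\delta p_0(\omega),\qquad\lambda_*(\omega)=\lambda(f(\omega)),\qquad\Psi(\omega)=4\chi(\lambda_*(\omega))^2.$$

We can fix $p_0$, and then $\delta$, so that $\operatorname{Re}f>0$ in $\Delta$, $0<\Psi<4\chi(0)^2$ on $J$, and a constant multiple of $\Psi$ lies between $(1-\eta)g$ and $(1+\eta)g$. It is enough to verify the conditions of Lemma 3.4 for a model with $\ell\ne0$ and

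$$r_\pm=(1\pm2\eta)\beta^3\Psi,$$

where $\beta>0$ is a small constant. All $O$-estimates below are uniform in $\beta$ and $\omega\in J$.

*The model.* Take $d=4$ and

$$\Omega=\operatorname{diag}(\sqrt2,\,1,\,\sqrt2-1,\,4\sqrt2),\qquad F=\operatorname{diag}(0,\,\beta^2f,\,1,\,1).$$

Choose $\ell_j>0$ so that the numbers $\Omega_{jj}\ell_j^2$ are $\beta^2,1,\beta^2,\beta$. Put $w_j=\ell_jz_j$, $\theta_3=\theta_1-\theta_2$, $\theta_4=4\theta_1$, and

$$Y=\operatorname{Re}\sum_{j=1}^4w_je^{i\theta_j},\qquad M_j=\big\langle|Y|e^{-i\theta_j}\big\rangle.$$

The line $(\sqrt2\,t,t)$ is equidistributed on the torus, so (3.7) becomes

$$\begin{aligned}w_1'&=i\beta^2M_1,&w_2'&=-\beta^2fw_2+iM_2,\\w_3'&=-w_3+i\beta^2M_3,&w_4'&=-w_4+i\beta M_4.\end{aligned}\tag{5.1}$$

Let $P_j=\operatorname{Re}(i\bar w_jM_j)$. The derivatives of $Y|Y|$ with respect to $\theta_1$ and $\theta_2$ have mean zero. This gives

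$$P_1+P_3+4P_4=0,\qquad P_2=P_3,\tag{5.2}$$

which are the Manley–Rowe relations [5].

Each $M_j$ is a Lipschitz function of $w$. Let $m_j(w_1,w_2)$ be its value when $w_3=w_4=0$. In that case adding $\pi$ to both $\theta_1$ and $\theta_2$ changes the sign of $Y$, so $m_1=m_2=0$. Translating the angles gives

$$|m_3|=|w_2|\,\kappa(\lambda),\qquad|m_4|=|w_1|\,|\chi(\lambda)|,\qquad\lambda=|w_2|/|w_1|.\tag{5.3}$$

Both vanish when $w_1=0$, and we set $\kappa(\infty)=0$.

*Elimination of $w_3$ and $w_4$.* Put

$$r^2=|w_1|^2+|w_2|^2,\qquad v=\big(\beta^{-2}w_3-im_3,\ \beta^{-1}w_4-im_4\big).$$

Then $w_3$ and $w_4$ are $O(\beta(r+|v|))$. Hence so are $M_j-m_j$, $w_1'$, $w_2'$, and, almost everywhere, $m_3'$ and $m_4'$. By (5.1) there is a constant $C$ such that, almost everywhere,

$$|v|'\le-|v|+C\beta(r+|v|),\qquad|r'|\le C\beta(r+|v|).$$

Let $8C\beta\le1$ and $N=|v|-8C\beta r$. Then

$$N'\le-\tfrac34N-4C\beta r.\tag{5.4}$$

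So a nonzero solution which reaches the cone $N\le0$ has $N<0$ at all later times. A solution which never reaches it has $|v|'\le-\frac34|v|$ and $r<|v|/(8C\beta)$. Such a solution satisfies condition (a) of Lemma 3.4 when $\beta$ is small.

*The motion in the cone.* Where $N\le0$, we have

$$w_3=\beta^2(im_3+O(\beta r)),\qquad w_4=\beta(im_4+O(\beta r)),\qquad M_j=m_j+O(\beta r).$$

Thus $P_3=\beta^2(|m_3|^2+O(\beta r^2))$ and $P_4=\beta(|m_4|^2+O(\beta r^2))$. From (5.1)–(5.3),

$$\begin{aligned}\tfrac12(|w_1|^2)'&=-\beta^3\big(4|m_4|^2+O(\beta r^2)\big),\\\tfrac12(|w_2|^2)'&=\beta^2\big((\kappa(\lambda)^2-f)|w_2|^2+O(\beta r^2)\big).\end{aligned}\tag{5.5}$$

Let $p=|w_2|^2/r^2=\lambda^2/(1+\lambda^2)$, and let $p_*$ be its value at $\lambda_*$. Then

$$p'=2\beta^2\big(p(1-p)(\kappa(\lambda)^2-f)+O(\beta)\big).\tag{5.6}$$

Choose $\sigma>0$, independent of $\beta$ and $\omega$, so small that the intervals

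$$I_0=[0,\sigma],\qquad I_*=[p_*-\sigma,p_*+\sigma],\qquad I_1=[1-\sigma,1]$$

are disjoint, and

$$4\chi^2>\Psi\text{ on }I_0,\qquad|4\chi^2-\Psi|\le\eta\Psi\text{ on }I_*,\qquad\kappa^2<f/2\text{ on }I_1.$$

Now take $\beta$ small. Since $\kappa$ is strictly decreasing, (5.6) shows that $p'$ has a positive lower bound on $[\sigma,p_*-\sigma]$ and a negative upper bound on $[p_*+\sigma,1-\sigma]$. Therefore, along each nonzero solution in the cone, $p$ eventually stays in one of $I_0,I_*,I_1$.

On $I_0$ and $I_*$, the norm $|z|$ is comparable with $|w_1|$, with constants which may depend on $\beta$. There (5.3) and (5.5) give

$$-(\log|w_1|)'=\beta^3\big(4\chi(\lambda)^2+O(\beta)\big)\ge(1-\tfrac32\eta)\beta^3\Psi.$$

On $I_1$, the norm $|z|$ is comparable with $|w_2|$, and

$$-(\log|w_2|)'\ge\beta^2f/3>r_-.$$

Hence condition (a) of Lemma 3.4 holds for all solutions.

For condition (b), let $U$ consist of the origin and the points with $N\le0$ and $p\in I_*$. By (5.4) and (5.6), every nonzero solution starting in $U$ lies in its interior for $t>0$. Along such a solution,

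$$-(\log|w_1|)'\le(1+\tfrac32\eta)\beta^3\Psi<r_+.$$

So (b) holds for large $t$, and the theorem follows from Lemma 3.4. ∎

In particular, with one degenerate index the ratio $\min_{[\alpha,\beta]}R/R(1)$ is unbounded, while (4.1) bounds it for S.O.R. on every positive definite matrix. So $R$ cannot in general be matched, for all $\omega$ and within absolute constant factors, by the S.O.R. rate of any one positive definite matrix.

Degenerate problems are exceptional. Over a finite number of sweeps, however, the same freedom occurs on open sets of data. Let $E_k(\omega)$ be the largest value of $\|x^{(k)}-x\|_A$ over all $x^{(0)}\ge0$ with $\|x^{(0)}-x\|_A\le1$.

**Corollary 5.3**

Let $g$ be positive and continuous on $J$, and let $\eta>0$. There are $A$, $k$, $c>0$, and a nonempty open set of vectors $b$, all giving nondegenerate problems, for which

$$(1-\eta)g\le-c\log E_k\le(1+\eta)g\quad\text{on }J.$$

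**Proof:** Take the problem constructed for Theorem 5.2 with a smaller $\eta$. Multiply $b$ by a constant so large that $x_1,\dots,x_{n-1}$ stay positive throughout the unit $A$-ball about the solution. The errors in that ball then follow $\Phi$ exactly, and (3.10) gives the required inequalities strictly.

The solution and the first $k$ iterates depend continuously on $b$, $\omega$, and $x^{(0)}$. The admissible starting vectors form a compact convex set with interior points, which varies continuously with $b$. So $E_k$ is continuous in $(b,\omega)$, and the inequalities persist for nearby $b$.

If a problem is degenerate, then $b=Ax-y$ lies in the span of at most $n-1$ columns of $A$ and $I$. Removing these finitely many subspaces leaves the required open set. ∎

## ABSTRACT

We study the asymptotic rate of projected S.O.R. for symmetric positive definite linear complementarity problems as a function of the relaxation parameter $\omega$. We determine which positive continuous functions on a compact subinterval of $(0,2)$ can be approximated uniformly by constant multiples of such rates, with no restriction on the order or sparsity of the matrix. For nondegenerate problems, and for ordinary S.O.R., they are the restrictions of positive superharmonic functions on the disc $|\omega-1|<1$. This gives a sharp bound on the gain over Gauss–Seidel throughout an interval of parameters. With exactly one degenerate index, every positive continuous function occurs. We also give a degenerate problem of order four with no optimum relaxation parameter.
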